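# Set-valued convex compositions on Lebesgue spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of Ararat's duality theory for a composition $F\circ G$ of convex, scalarly lower semicontinuous set-valued functions survives when the intermediate space is $L^p$ over an atomless probability space, with $L^\infty$ paired with $L^1$. We drop his compactness assumption, keep his unboundedness/monotonicity assumption, and admit the zero multiplier. In general, the gap is arbitrary: for one fixed $F$, the composition and its dual expression can be any two nested closed convex functions from a Banach space to upper subsets of $\mathbb R^m$ that have full domain and range. Suppose next that $F$ and $G$ are law invariant on Lebesgue spaces and that $F\circ G$ has nonempty domain. Then the dual representation of the biconjugate holds for every $p$, and the conjugate formula holds for $p=\infty$. For $p<\infty$, the conjugate formula holds at a given dual variable for all such pairs if and only if that variable takes finitely many values or has mean zero. At every other dual variable, the gap can have any size in $(0,+\infty]$.

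**Keywords and phrases:** set-valued function, composition, conjugation, duality gap, law invariance, risk measure

**Mathematics Subject Classification (2020):** 26E25, 46A55, 46E30, 49J53, 90C48, 91G70.

## 1 Introduction

The conjugate of a composite convex function is usually calculated by attaching a multiplier to the intermediate variable and minimizing over this multiplier. The result is always an upper bound for the conjugate. Equality requires a qualification condition, typically an interior point in the intermediate space; see Zălinescu (2002, Section 2.8). A weaker requirement is that the upper bound generate the correct dual representation.

Both questions arise in financial mathematics, where a systemic risk measure is often the composition of a risk measure with an aggregation function. Duality results for single-valued aggregation functions appear in Ararat and Rudloff (2020), Arduca et al. (2021), and Ararat and Aygün (2021). The intermediate variable is then a random variable, and the functions involved frequently depend on distributions only.

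For set-valued functions, a conjugation theory is developed in Hamel (2009), and a chain rule for linear inner functions is given in Schrage (2015). Nam et al. (2023) treat two set-valued functions under conditions involving interiors or generalized relative interiors. The work closest to ours is Ararat (2023), which gives a conjugate formula (Theorem 3.8 there) and a dual representation (Corollary 3.9 there) for $F\circ G$. It makes two assumptions: the dual cone of the intermediate space has a compact generator, and the scalarizations of $G$ are unbounded below or strictly decreasing. It closes by proposing applications to set-valued risk measures, which are defined on Lebesgue spaces (Hamel and Heyde, 2010). However, over an atomless probability space, the compactness needed in its proof is not available.

In this paper, we keep the second assumption, admit the zero multiplier, and find how far these two results extend to $L^p$. Throughout, $F$ and $G$ are convex and scalarly lower semicontinuous, $F\circ G$ has nonempty domain, and $L^\infty$ is paired with $L^1$.

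First, no approximate version of either result holds in general. Let $R\subseteq S$ be closed convex functions from a Banach space to upper subsets of $\mathbb R^m$, with full domain and range. We construct $F,G$ such that $F\circ G=R$, while the formulae return the conjugate and the dual representation of $S$ (Theorem 3.3).

Second, if $G$ is also defined on a Lebesgue space and both functions are law invariant, then the dual representation of the biconjugate holds for every $p$. The conjugate formula holds as well if $p=\infty$, or if the dual variable is simple or has mean zero (Theorem 3.5).

Third, this list of cases is complete. For $p<\infty$ and every other dual variable, there is a law-invariant pair with any prescribed positive gap (Theorem 3.6).

The positive result uses conditioning on finite partitions, a method from the theory of law-invariant risk measures; see Jouini et al. (2006), Svindland (2010), Filipović and Svindland (2012), and Bellini et al. (2021). Their continuity theorems do not apply directly, since our value function need not be law invariant. The first construction builds on the semi-infinite constraints behind classical duality gaps, as in Duffin and Karlovitz (1965). The second uses the maximal correlation functional of Rüschendorf (2006) and the fact that a random vector is strongly exposed among its copies; compare Ekeland and Schachermayer (2011).

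Section 2 fixes the notation. Section 3 states the results and proves Theorem 3.3. The remaining proofs occupy Sections 4 and 5, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Set-valued functions

Let $\mathcal X,\mathcal Y,\mathcal Z$ be real Hausdorff locally convex spaces. Let $\mathcal Y_+\neq\mathcal Y$ and $\mathcal Z_+\neq\mathcal Z$ be closed convex cones with positive dual cones $\mathcal Y_+^+$ and $\mathcal Z_+^+$. We write $\mathscr G_+(\mathcal Z)$ for the family of closed convex sets $A\subseteq\mathcal Z$ with $A+\mathcal Z_+=A$, including $\emptyset$.

A function $R\colon\mathcal X\to\mathscr G_+(\mathcal Z)$ is *convex* or *closed* if its graph $\operatorname{gr}R$ has that property. It is *proper* if $\operatorname{dom}R=\{x\mid R(x)\ne\emptyset\}$ is nonempty and no value equals $\mathcal Z$. Its *scalarizations* are
$$\varphi_{R,z^*}(x)=\inf_{z\in R(x)}\langle z^*,z\rangle .$$
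It is *scalarly lower semicontinuous* if $\varphi_{R,z^*}$ is lower semicontinuous for each $z^*\in\mathcal Z_+^+\setminus\{0\}$. By separation, these scalarizations determine $R$, and a scalarly lower semicontinuous function is closed. The biconjugate of $R$ is
$$R^{**}(x)=\bigcap_{x^*\in\mathcal X^*,\ z^*\in\mathcal Z_+^+\setminus\{0\}}\{z\mid\langle z^*,z\rangle\ge\langle x^*,x\rangle-\varphi^*_{R,z^*}(x^*)\}.$$
If $R$ is proper, closed and convex, then $R=R^{**}$ (Hamel, 2009, Theorem 2).

We use two standard facts (Zălinescu, 2002, Theorems 2.2.9 and 2.4.9). A convex function $\mathcal X\to[-\infty,+\infty)$ that is bounded above on a nonempty open set is either identically $-\infty$, or real-valued and continuous. A convex function that is finite at a point and bounded above near it has a subgradient there.

### 2.2 Lebesgue spaces and law invariance

Fix an atomless probability space $(\Omega,\mathcal F,\mathbb P)$. For $p\in[1,\infty]$, let $L^p_k$ be the corresponding space of $\mathbb R^k$-valued random vectors, ordered componentwise, and let $L^p=L^p_1$. We pair it with $L^{p'}_k$, where $1/p+1/p'=1$, through $\langle y^*,y\rangle=\mathbb E[y^*\cdot y]$. It carries the Mackey topology of this pairing, which is the norm topology if $p<\infty$.

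We identify $\mathbb R^k$ with the constants and write $\mathbf 1=(1,\dots,1)$. A random vector is *simple* if it takes finitely many values almost surely. A *density* is a nonnegative random variable with mean one.

We write $\xi\sim\xi'$, and call $\xi'$ a *copy* of $\xi$, if the two have the same law. A set is *law invariant* if it contains all copies of its elements. Since $\mathbb P$ is atomless, every event of positive probability supports an i.i.d. sequence with any given law.

The letter $\pi$ denotes a finite partition of $\Omega$ into events of positive probability. Given finitely many random vectors, martingale convergence provides a sequence of partitions along which $\mathbb E[\xi|\pi]\to\xi$ weakly for each of them. We call this *refining $\pi$*.

The next lemma is well known; we include a proof for mixed exponents.

**Lemma 2.1.** *Let $\mathcal W$ be a finite product of Lebesgue spaces.*

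1. *For $\xi\in\mathcal W$, the vector $\mathbb E[\xi|\pi]$ lies in the closed convex hull of the copies of $\xi$.*
2. *If $\Gamma\subseteq\mathcal W^*$ is law invariant, then $\sup_{\zeta\in\Gamma}\langle\zeta,\xi\rangle$ depends only on the law of $\xi\in\mathcal W$.*

**Proof.** (1) On each cell of $\pi$, take an i.i.d. sequence with the conditional law of $\xi$ on that cell. Pasting these sequences gives copies of $\xi$ whose averages converge to $\mathbb E[\xi|\pi]$ almost surely. The convergence is in norm in the factors with finite exponent and bounded in the others. Hence it is weak convergence in $\mathcal W$.

(2) Let $\xi\sim\xi'$, $\zeta\in\Gamma$ and $\varepsilon>0$. Choose a finitely valued Borel map $s$ with $\|s(\xi)-\xi\|\le\varepsilon$. Working separately on each level set of $s(\xi')$, construct $\zeta'$ with $(s(\xi'),\zeta')\sim(s(\xi),\zeta)$. Then $\zeta'\in\Gamma$ and $|\langle\zeta',\xi'\rangle-\langle\zeta,\xi\rangle|\le2\varepsilon\|\zeta\|$. ∎

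## 3 Compositions on Lebesgue spaces

For $F\colon\mathcal Y\to\mathscr G_+(\mathcal Z)$ and $G\colon\mathcal X\to\mathscr G_+(\mathcal Y)$, let
$$F\circ G(x)=\operatorname{cl}\operatorname{conv}\bigcup_{y\in G(x)}F(y).$$
This function is convex if $F$ and $G$ are, and $\varphi_{F\circ G,z^*}(x)=\inf_{y\in G(x)}\varphi_{F,z^*}(y)$ (Ararat, 2023, Propositions 3.2 and 3.3).

Suppose that $\operatorname{dom}(F\circ G)\neq\emptyset$. For $z^*\in\mathcal Z_+^+\setminus\{0\}$, define
$$\Delta_{z^*}(x^*)=\inf_{y^*\in\mathcal Y_+^+}\big(\varphi^*_{G,y^*}(x^*)+\varphi^*_{F,z^*}(y^*)\big).$$
Neither summand equals $-\infty$. The associated dual expression is
$$D(x)=\bigcap_{x^*\in\mathcal X^*,\ z^*\in\mathcal Z_+^+\setminus\{0\}}\{z\mid\langle z^*,z\rangle\ge\langle x^*,x\rangle-\Delta_{z^*}(x^*)\}.$$
Since
$$\varphi^*_{G,y^*}(x^*)=\sup_{(x,y)\in\operatorname{gr}G}\big(\langle x^*,x\rangle-\langle y^*,y\rangle\big),$$
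we always have the weak duality relations $\varphi^*_{F\circ G,z^*}\le\Delta_{z^*}$ and $(F\circ G)^{**}\subseteq D$. We study the *conjugate formula*
$$\varphi^*_{F\circ G,z^*}(x^*)=\Delta_{z^*}(x^*)\tag{3.1}$$
and the *dual representation*
$$(F\circ G)^{**}=D.\tag{3.2}$$

**Assumption 3.1.** *The function $G$ satisfies (a) or (b).*

- *(a) For every $y^*\in\mathcal Y_+^+\setminus\{0\}$, we have $\inf_x\varphi_{G,y^*}(x)=-\infty$.*
- *(b) The space $\mathcal X$ is ordered by a closed convex cone $\mathcal X_+$. The set $\mathcal X_+^\sharp$ of vectors on which all nonzero positive continuous functionals are strictly positive is nonempty. Moreover, $\varphi_{G,y^*}(x+\bar x)<\varphi_{G,y^*}(x)$ for all $x\in\mathcal X$, $\bar x\in\mathcal X_+^\sharp$ and $y^*\in\mathcal Y_+^+\setminus\{0\}$.*

On a Lebesgue space we use the componentwise order in (b). Then $\mathcal X_+^\sharp$ consists of the vectors whose components are almost surely strictly positive.

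**Remark 3.2.** (i) This is Assumption 3.6 of Ararat (2023), with strict monotonicity read as an implication.

(ii) That paper excludes $y^*=0$ from the infimum. It has to be admitted: otherwise (3.1) fails at $x^*=0$ for $F\equiv[0,\infty)$ and $G(x)=[-x,\infty)$ on $\mathbb R$. Excluding it would only increase the gaps constructed below.

(iii) Assumption 3.5 of that paper asks for a convex weak\*-compact generator of $\mathcal Y_+^+$. The proof needs this generator to omit $0$, since Lemma 4.2 there fails at $y^*=0$. For $\mathcal Y=L^p_k$, no such generator exists. Indeed, if $0<\mathbb P(A_n)\to0$, then a compact generator contains positive multiples of $1_{A_n}\mathbf 1$. These tend weak\* to $0$, by Hölder's inequality if $p<\infty$ and by uniform integrability if $p=\infty$. If the generator may contain $0$, then the assumption holds for $p<\infty$, and the next theorem refutes that reading of the result.

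**Theorem 3.3.** *Let $p\in[1,\infty]$, $\mathcal Y=L^p_{2m}$, $\mathcal Z=\mathbb R^m$ and $\mathcal Z_+=\mathbb R^m_+$. There is a convex, scalarly lower semicontinuous $F$, depending only on the law of its argument, with the following property.*

*Let $\mathcal X$ be a Banach space, and let $R,S\colon\mathcal X\to\mathscr G_+(\mathbb R^m)$ be closed and convex with $\emptyset\ne R(x)\subseteq S(x)$ for all $x$ and $\bigcup_xR(x)=\mathbb R^m$. Then there is a convex, scalarly lower semicontinuous $G$ satisfying Assumption 3.1(a) such that*
$$F\circ G=(F\circ G)^{**}=R,\qquad D=S,\qquad \Delta_{z^*}=\varphi^*_{S,z^*}\quad\text{for all }z^*\in\mathbb R^m_+\setminus\{0\}.$$
*If $m=1$ and both $R$ and $S$ satisfy Assumption 3.1(b), then so does $G$.*

**Proof.** Let $M=\frac12(I+\frac1m\mathbf 1\mathbf 1^{\mathsf T})$. This matrix is symmetric and invertible, has strictly positive entries, and satisfies $M\mathbf 1=\mathbf 1$. Write $y=(y^1,y^2)\in L^p_m\times L^p_m$. With a componentwise essential supremum, set
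$$F(y)=M\operatorname{ess\,sup}y^1+\mathbb R^m_+$$
if the supremum is finite, and $F(y)=\emptyset$ otherwise. Then $F$ is convex. Since $Mz^*$ has strictly positive components, $\varphi_{F,z^*}(y)=Mz^*\cdot\operatorname{ess\,sup}y^1$ is sublinear and lower semicontinuous.

Let $U$ be uniformly distributed on $(0,1)$, and define
$$G(x)=\{y\mid My^1\in S(x),\ My^2\in S(x),\ M((1-U)y^1+Uy^2)\in R(x)\text{ a.s.}\}.$$
This is a convex function into $\mathscr G_+(\mathcal Y)$, and
$$z\in R(x)\quad\Rightarrow\quad(M^{-1}z,M^{-1}z)\in G(x).\tag{3.3}$$

The closed sets $\{x\mid n\mathbf 1\in R(x)\}$, $n\in\mathbb N$, cover $\mathcal X$, so one of them has an interior point. Hence every scalarization of $R$, $S$ or $G$ is either continuous or identically $-\infty$. In particular, $G$ is scalarly lower semicontinuous, $R^{**}=R$ and $S^{**}=S$. Taking $z=-n\mathbf 1$ in (3.3) and letting $n\to\infty$ gives Assumption 3.1(a).

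By (3.3), we have $R\subseteq F\circ G$. Conversely, let $y\in G(x)$ and $z\in F(y)$. Then $z\ge My^1$, so $(1-U)z+UMy^2\in R(x)$ almost surely. The conditional mean of this vector on $\{U<1/n\}$ belongs to $R(x)$. It tends to $z$, because
$$n\,\mathbb E\big[U|y^2|1_{\{U<1/n\}}\big]\le\mathbb E\big[|y^2|1_{\{U<1/n\}}\big]\to0.$$
Thus $F\circ G=R$.

Next, $\varphi^*_{F,z^*}(y^*)$ equals $0$ if $y^*\le\varphi_{F,z^*}$ on $\mathcal Y$, and $+\infty$ otherwise. Fix $y^*$ of the first kind and $z\in S(x)$. Choose $c\ge0$ with $z+c\mathbf 1\in R(x)$, and let
$$y_n=\big(M^{-1}z+c1_{\{U<1/n\}}\mathbf 1,\ M^{-1}z+nc\mathbf 1\big).$$
Since $(1-U)1_{\{U<1/n\}}+nU\ge1$, we have $y_n\in G(x)$. Moreover,
$$\langle y^*,y_n\rangle\le z^*\cdot z+c\,\langle y^*,(1_{\{U<1/n\}}\mathbf 1,0)\rangle\to z^*\cdot z.$$
Therefore $\varphi_{G,y^*}\le\varphi_{S,z^*}$. Equality holds for the constant $y^*=(Mz^*,0)$, because $M\mathbb E[y^1]\in S(x)$ for $y\in G(x)$. This proves $\Delta_{z^*}=\varphi^*_{S,z^*}$, and hence $D=S^{**}=S$.

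Finally, let $m=1$ and suppose that $R$ and $S$ satisfy (b). Their lower endpoints are then finite, so $\varphi_{G,y^*}$ is finite for $y^*\ge0$. Given $x$ and $\bar x\in\mathcal X_+^\sharp$, both endpoints decrease by at least some $\delta>0$ from $x$ to $x+\bar x$. Thus $G(x)-\delta\mathbf 1\subseteq G(x+\bar x)$, which gives (b). ∎

For example, on $\mathcal X=L^2$ the composition can be the average value at risk while its dual expression is the negative expectation.

Theorem 3.3 shows that law invariance of $F$ alone does not help. The same is true for $G$.

**Remark 3.4.** Let $G(x)=\{y\in L^p_2\mid y_1\ge-\mathbb E[x]\}$ for $x\in L^r$. Its graph is law invariant, and it satisfies Assumption 3.1(a). Let $F(y)=[f(y),\infty)$, where
$$f(y)=\max\{\operatorname{ess\,sup}y_1,\ 1+\operatorname{ess\,sup}((1-U)y_1+Uy_2)\}.$$
Averaging on $\{U<1/n\}$ as above gives $F\circ G(x)=[1-\mathbb E[x],\infty)$. Only multipliers $y^*=(\xi,0)$ with $\xi$ a density contribute to $\Delta_1$. For them, $\varphi_{G,y^*}(x)=-\mathbb E[x]$, and testing with $y=(-1_{\{U<1/n\}},-n)$ gives $f^*(y^*)\ge0$. Hence $-\mathbb E[x]\in D(x)$, and (3.2) fails.

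From now on, $\mathcal X=L^r_d$ and $\mathcal Y=L^p_k$ with $r,p\in[1,\infty]$, while $\mathcal Z$ is arbitrary. We call $(F,G)$ a *law-invariant pair* if:

- $F$ and $G$ are convex and scalarly lower semicontinuous;
- $F(y)=F(y')$ whenever $y\sim y'$, and $\operatorname{gr}G$ is law invariant;
- $\operatorname{dom}(F\circ G)\ne\emptyset$, and Assumption 3.1 holds.

Thus the relation $y\in G(x)$ depends only on the joint law of $(x,y)$. This is the case for constraints such as $y\ge\Lambda(x)$ or $\mathbb E[\ell(x,y)]\le0$.

**Theorem 3.5.** *Let $(F,G)$ be a law-invariant pair.*

1. *The dual representation (3.2) holds. In particular, $F\circ G=D$ if $F\circ G$ is proper and closed.*
2. *Let $x^*\in\mathcal X^*$ and $z^*\in\mathcal Z_+^+\setminus\{0\}$. If $p=\infty$, or $x^*$ is simple, or $\mathbb E[x^*]=0$, then (3.1) holds and the infimum is attained.*

Our main result is that no further case can be added to part (2). For $q\in L^{r'}_d$, define the maximal correlation functional
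$$\rho_q(x)=\sup_{\tilde q\sim q}\mathbb E[\tilde q\cdot x],\qquad x\in L^r_d.$$

**Theorem 3.6.** *Let $p<\infty$, $k=1$, $\mathcal Z=\mathbb R$, $\mathcal Z_+=\mathbb R_+$ and $F(y)=[\operatorname{ess\,sup}y,\infty)$. Let $q\in L^{r'}_d$ be nonsimple with $\mathbb E[q]\neq0$, and let $\gamma\in(0,+\infty]$. Then there is a function $G$ satisfying Assumption 3.1(a) such that $(F,G)$ is a law-invariant pair and*
$$F\circ G(x)=[\rho_q(x),\infty),\qquad\varphi^*_{F\circ G,1}(q)=0,\qquad\Delta_1(q)=\gamma.$$
*If $q\le0$, then $G$ also satisfies Assumption 3.1(b).*

When $d=1$ and $-q$ is a density, $\rho_q$ is a spectral risk measure. So every spectral risk measure on $L^r$ with a nonsimple spectrum in $L^{r'}$ is a composition for which (3.1) fails at the density that defines it.

**Corollary 3.7.** *Let $p<\infty$ and $x^*\in L^{r'}_d$. Formula (3.1) holds at $x^*$ for all $k$, $\mathcal Z$, $z^*$ and all law-invariant pairs if and only if $x^*$ is simple or $\mathbb E[x^*]=0$.*

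**Proof.** Sufficiency is Theorem 3.5(2), and necessity is Theorem 3.6 with $q=x^*$. ∎

The failure is not peculiar to the essential supremum. By the next result, it also occurs for the entropic functional $\log\mathbb E[e^y]$.

**Proposition 3.8.** *Let $p<\infty$, $d=k=1$, $\mathcal Z=\mathbb R$ and $\mathcal Z_+=\mathbb R_+$. Let $f\colon L^p\to(-\infty,+\infty]$ be convex, lower semicontinuous, increasing and law invariant, with $f(0)=0$ and $f(y+c)=f(y)+c$ for $c\in\mathbb R$. Let $F(y)=[f(y),\infty)$. Then (3.1) holds for all $x^*,z^*$ and all law-invariant pairs $(F,G)$ if and only if $f$ is real-valued. If $f$ is not real-valued, then some such pair has an infinite gap at a bounded $x^*$.*

## 4 Proof of Theorem 3.5

Fix a law-invariant pair and $z^*\in\mathcal Z_+^+\setminus\{0\}$. Write $f=\varphi_{F,z^*}$, $h=\varphi_{F\circ G,z^*}$ and $C=\operatorname{gr}G$. Applying Lemma 2.1(1) to $C$ and to the lower-level sets of $f$ gives
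$$(x,y)\in C\ \Rightarrow\ \mathbb E[(x,y)|\pi]\in C,\qquad\qquad f(\mathbb E[y|\pi])\le f(y).\tag{4.1}$$
We first obtain a deterministic Slater point, and from it a finitely additive multiplier.

**Lemma 4.1.** *There are $a\in\mathbb R^d$, $b\in\mathbb R^k$ and $\varepsilon>0$ with $f(b)<+\infty$ and $(a,b-\varepsilon\mathbf 1)\in C$. Under Assumption 3.1(a), each $b'\in\mathbb R^k$ satisfies $(a',b')\in C$ for some $a'\in\mathbb R^d$.*

**Proof.** Since $\operatorname{dom}(F\circ G)\ne\emptyset$, taking expectations in (4.1) gives constants $(a_0,b)\in C$ with $f(b)<+\infty$. Let $W=\{\mathbb E[y]\mid(x,y)\in C\}$. This set is convex, and $W+\mathbb R^k_+=W$. By (4.1), each $b'\in W$ satisfies $(a',b')\in C$ for a constant $a'$.

For $w\in\mathbb R^k\setminus\{0\}$, the infimum of $w\cdot b'$ over $b'\in W$ equals $\inf_x\varphi_{G,w}(x)$ if $w\ge0$, and $-\infty$ otherwise. Under (a), it always equals $-\infty$, so $W=\mathbb R^k$. Under (b), it is smaller than $w\cdot b$, since for $w\ge0$,
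$$\varphi_{G,w}(a_0+\mathbf 1)<\varphi_{G,w}(a_0)\le w\cdot b.$$
In both cases, $b$ is an interior point of $W$. ∎

**Lemma 4.2.** *Suppose that $h^*(x^*)<+\infty$. There is a positive, norm-continuous linear functional $\mu$ on $L^\infty_k$ such that*
$$\langle x^*,x\rangle-\mu(y')+\mu(y)-f(y)\le h^*(x^*)\tag{4.2}$$
*whenever $(x,y')\in C$, $f(y)<+\infty$, and $y,y'$ are bounded.*

**Proof.** Define a convex function on $L^\infty_k$ by
$$v(w)=\inf\{f(y)-\langle x^*,x\rangle\mid(x,y+w)\in C,\ f(y)<+\infty\}.$$
The value $v(0)=-h^*(x^*)$ is finite. By Lemma 4.1, we have $v(w)\le f(b)-\langle x^*,a\rangle$ whenever $w\ge-\varepsilon\mathbf 1$. Hence $v$ has a subgradient $-\mu$ at $0$ for the norm topology. The subgradient inequality at $w=y'-y$ gives (4.2). Adding arbitrary nonnegative bounded vectors to $y'$ in (4.2) shows that $\mu$ is positive. ∎

**Proof of Theorem 3.5.** By weak duality, only dual variables with $h^*(x^*)<+\infty$ need attention. Fix such an $x^*$, and take $\mu$ from Lemma 4.2.

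For each $\pi$, there is a simple $y^*_\pi\ge0$ with $\langle y^*_\pi,y\rangle=\mu(\mathbb E[y|\pi])$ for all $y\in\mathcal Y$. Take arbitrary $(x,y')\in C$ and $y$ with $f(y)<+\infty$. By (4.1), we may apply (4.2) to their conditional expectations. Taking suprema gives
$$\varphi^*_{G,y^*_\pi}(\mathbb E[x^*|\pi])+f^*(y^*_\pi)\le h^*(x^*).\tag{4.3}$$

(1) If $z\in D(x)$, then (4.3) yields
$$\langle z^*,z\rangle\ge\langle\mathbb E[x^*|\pi],x\rangle-h^*(x^*)$$
for every $\pi$. Refining $\pi$ gives $\langle z^*,z\rangle\ge\langle x^*,x\rangle-h^*(x^*)$. Since $x^*$ and $z^*$ are arbitrary, $z\in(F\circ G)^{**}(x)$. The second claim follows from the biconjugation theorem.

(2) We treat the three cases in turn.

**Case 1:** $x^*$ is simple. Apply (4.3) to the partition into level sets of $x^*$.

**Case 2:** $\mathbb E[x^*]=0$ and $x^*\neq0$. Suppose first that (b) holds. There is $\bar x\in\mathcal X_+^\sharp$ with $\langle x^*,\bar x\rangle>0$, and $G(x)\subseteq G(x+t\bar x)$ for all $t>0$. This forces $h^*(x^*)=+\infty$, which we have excluded. So (a) holds.

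Insert the constants $(a',b')$ of Lemma 4.1 into (4.2), with $y=b$. Since $\langle x^*,a'\rangle=0$, the functional $\mu$ is bounded below on $\mathbb R^k$ and hence vanishes there. Being positive, it is zero. Now (4.3) holds with $y^*_\pi=0$ for every $\pi$. Refining $\pi$ and using weak\* lower semicontinuity of conjugates gives $\varphi^*_{G,0}(x^*)+f^*(0)\le h^*(x^*)$.

**Case 3:** $p=\infty$. By the decomposition theorem of Yosida and Hewitt (1952), $\mu=\xi+\nu$, where $0\le\xi\in L^1_k$, $\nu\ge0$, and there are events $A_n$ with $\mathbb P(A_n)\to0$ and $\nu(y)=\nu(1_{A_n}y)$ for all $y$ and $n$. Let $c\in\mathbb R^k_+$ represent $\nu$ on the constants. We show that $y^*=\xi+c$ is a multiplier.

Fix $\pi$ and $\delta\in(0,1)$. For large $n$, enlarge $A_n$ to an event $A$ with $\mathbb P(A\cap B)=\delta\,\mathbb P(B)$ for every $B\in\pi$. Define
$$T\zeta=1_A\,\mathbb E[\zeta]+1_{A^c}\,\mathbb E[\zeta|\pi].$$
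This operator first conditions on $\pi$ and then on the partition $\{A\}\cup\{B\setminus A\mid B\in\pi\}$. By (4.1), it maps $C$ into $C$ and does not increase $f$. Moreover, $\nu(Ty)=c\cdot\mathbb E[y]$. So for $(x,y')\in C$ and $f(y)<+\infty$, (4.2) gives
$$\langle x^*,Tx\rangle+\langle\xi,T(y-y')\rangle+c\cdot\mathbb E[y-y']-f(y)\le h^*(x^*).$$
As $\delta\to0$, we have $T\zeta\to\mathbb E[\zeta|\pi]$ boundedly and in probability. Passing to this limit and then refining $\pi$, we obtain
$$\langle x^*,x\rangle-\langle y^*,y'\rangle+\langle y^*,y\rangle-f(y)\le h^*(x^*).$$
Taking suprema completes the proof. ∎

## 5 Proofs of Theorem 3.6 and Proposition 3.8

The idea is to force the multiplier at $q$ to be a prescribed density that lies outside $L^{p'}$.

Let $p<\infty$, $\gamma\in(0,+\infty]$, and $q\in L^{r'}_d$ with $\mathbb E[q]\ne0$. Suppose that $\phi\ge0$ is a Borel function such that
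$$\eta=\phi(q)\ \text{ is a density},\qquad\eta\notin L^{p'}.\tag{5.1}$$
Write $\rho=\rho_q$, and let
$$\Gamma=\{\mathbb E[(\tilde q,\phi(\tilde q))|\pi]\ \mid\ \tilde q\sim q,\ \pi\text{ a finite partition}\}.$$
Define $G(x)$ as the set of all $y\in L^p$ such that
$$y\ge\max\{\mathbb E[q]\cdot\mathbb E[x],\ \rho(x)-\gamma\}\qquad\text{and}\qquad\mathbb E[\eta'y]\ge\mathbb E[q'\cdot x]\ \text{ for all }(q',\eta')\in\Gamma.\tag{5.2}$$

**Lemma 5.1.** *The function $G$ maps into $\mathscr G_+(L^p)$, is convex and scalarly lower semicontinuous, and has a law-invariant graph. A constant $c$ belongs to $G(x)$ if and only if $c\ge\rho(x)$. Assumption 3.1(a) holds, and Assumption 3.1(b) holds if $q\le0$.*

**Proof.** The functional $\rho$ is sublinear, and it is law invariant by Lemma 2.1(2). It is continuous by Hölder's inequality if $r<\infty$. If $r=\infty$, it is Mackey continuous because the copies of $q$ are uniformly integrable. Lemma 2.1(1) and refinement of $\pi$ give
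$$\mathbb E[q]\cdot\mathbb E[x]\le\rho(x)=\sup_{(q',\eta')\in\Gamma}\mathbb E[q'\cdot x].\tag{5.3}$$
Each $\eta'$ is a simple density. Hence $G$ is a convex function into $\mathscr G_+(L^p)$, and the claim about constants follows.

We check that $\Gamma$ is law invariant. Let $\zeta'\sim\mathbb E[\zeta|\pi]$ with $\zeta\sim(q,\eta)$. We may assume that $\pi$ consists of the level sets of $\mathbb E[\zeta|\pi]$. On each level set of $\zeta'$, place a vector with the conditional law of $\zeta$ on the corresponding cell of $\pi$. This produces a copy of $(q,\eta)$ whose conditional expectation given $\zeta'$ equals $\zeta'$. So $\Gamma$ is law invariant, and by Lemma 2.1(2), so is $\operatorname{gr}G$.

For $y^*\ge0$, we have
$$(\mathbb E[q]\cdot\mathbb E[x])\,\mathbb E[y^*]\le\varphi_{G,y^*}(x)\le\rho(x)\,\mathbb E[y^*].$$
Thus the scalarizations are real-valued and continuous. On constants, $\rho$ is the nonzero linear functional $a\mapsto\mathbb E[q]\cdot a$, which gives (a).

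Finally, let $q\le0$ and $\bar x\in\mathcal X_+^\sharp$. Choose $\delta,\varepsilon>0$ with $\mathbb P(|q|\ge\delta)\ge2\delta$ and $\mathbb P(\bar x\ge\varepsilon\mathbf 1)\ge1-\delta$. Then $\rho(\bar x)\le-\varepsilon\delta^2<0$. By (5.3) and the subadditivity of $\rho$, we have $G(x)+\rho(\bar x)\subseteq G(x+\bar x)$. This gives (b). ∎

**Lemma 5.2.** *For every density $y^*\in L^{p'}$, we have $\varphi^*_{G,y^*}(q)=\gamma$.*

**Proof.** If $y\in G(x)$, then $\mathbb E[y^*y]\ge\rho(x)-\gamma\ge\mathbb E[q\cdot x]-\gamma$. Hence $\varphi^*_{G,y^*}(q)\le\gamma$.

For the converse, fix a finite $c\in(0,\gamma]$ and $\varepsilon>0$. Since $\eta\notin L^{p'}$, there is a bounded $s\ge0$ with
$$\|s\|_p\le\varepsilon,\qquad\mathbb E[\eta s]\ge c+1.$$
Let $\theta(a)=\sqrt{1+|a|^2}$ on $\mathbb R^d$, and let $u=\nabla\theta(q)$, which is bounded. For $\tilde q\sim q$, we have $\mathbb E[\theta(\tilde q)]=\mathbb E[\theta(q)]$, and so
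$$\ell(\tilde q):=\mathbb E[(q-\tilde q)\cdot u]=\mathbb E\big[\theta(\tilde q)-\theta(q)-\nabla\theta(q)\cdot(\tilde q-q)\big]\ge0.$$
In particular, $\rho(u)=\mathbb E[q\cdot u]$.

Suppose that $q_n\sim q$ and $\ell(q_n)\to0$. The nonnegative integrands above tend to zero in probability, so strict convexity of $\theta$ gives $q_n\to q$ in probability. It follows that $\phi(q_n)\to\phi(q)$ in $L^1$. Indeed, this holds for bounded continuous functions in place of $\phi$. Such functions approximate $\phi$ in $L^1$ of the common law of $q$ and the $q_n$.

Consequently, there is $\delta>0$ such that $\ell(\tilde q)<\delta$ implies $\mathbb E[\phi(\tilde q)s]\ge c$. For every $t\ge c/\delta$, we obtain
$$\mathbb E[\phi(\tilde q)s]+t\,\ell(\tilde q)\ge c\qquad\text{for all }\tilde q\sim q.\tag{5.4}$$

Set $x=tu$ and $y=\rho(x)-c+s$. Then (5.4) says that $\mathbb E[\phi(\tilde q)y]\ge\mathbb E[\tilde q\cdot x]$ for all $\tilde q\sim q$. Since $x$ and $y$ are bounded, Lemma 2.1(1) in $L^1_{d+1}$ extends this inequality to all of $\Gamma$. Also, $y\ge\rho(x)-\gamma$.

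It remains to check that $y\ge\mathbb E[q]\cdot\mathbb E[x]$. By (5.1), $q$ is not constant, so
$$\rho(u)-\mathbb E[q]\cdot\mathbb E[u]=\mathbb E\big[(q-\mathbb E[q])\cdot(\nabla\theta(q)-\nabla\theta(\mathbb E[q]))\big]>0.$$
Hence the required inequality holds for large $t$, and then $y\in G(x)$. Therefore
$$\varphi^*_{G,y^*}(q)\ge\mathbb E[q\cdot x]-\mathbb E[y^*y]=c-\mathbb E[y^*s]\ge c-\varepsilon\|y^*\|_{p'}.$$
Let $\varepsilon\to0$ and $c\to\gamma$. ∎

**Proof of Theorem 3.6.** Since $q$ is not simple, $\sigma(q)$ contains infinitely many disjoint events of positive probability. Choose $A_1,A_2,\dots$ among them with $\mathbb P(A_n)\le4^{-np}$, and let
$$\eta=\sum_{n\ge1}2^{-n}\,\frac{1_{A_n}}{\mathbb P(A_n)}.$$
This is a density and a Borel function of $q$. Moreover, $\|\eta\|_{p'}\ge2^{-n}\mathbb P(A_n)^{-1/p}\ge2^n$ for every $n$. So (5.1) holds, and we define $G$ by (5.2).

If $y\in G(x)$ has a finite essential supremum, then that constant also belongs to $G(x)$. By Lemma 5.1, $F\circ G(x)=[\rho(x),\infty)$, the pair $(F,G)$ is law invariant, and the stated assumptions hold. Since $\rho$ is sublinear and dominates $\langle q,\cdot\rangle$, we have $\rho^*(q)=0$. The conjugate of the essential supremum is $0$ on densities and $+\infty$ elsewhere. Lemma 5.2 now gives $\Delta_1(q)=\gamma$. ∎

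**Proof of Proposition 3.8.** By homogeneity, it suffices to consider $z^*=1$.

If $f$ is real-valued, then it is continuous. Suppose that $\varphi^*_{F\circ G,1}(x^*)<+\infty$, and fix $(x_0,y_0)\in\operatorname{gr}G$. The function $v$ in the proof of Lemma 4.2, now defined on all of $L^p$, satisfies $v(w)\le f(y_0-w)-\langle x^*,x_0\rangle$. It therefore has a subgradient in $L^{p'}$. Then (4.2) holds without the boundedness restriction, which gives (3.1).

Suppose that $f$ is not real-valued. Then $f$ is not bounded above on any ball around $0$. Otherwise, the estimate $f(y)\le n+f((y-n)^+)$ for large $n$ would make it finite everywhere.

Monotonicity and translativity imply that $f^*$ is finite only on densities. Lemma 2.1(1) gives $f(y)\ge f(\mathbb E[y])=\mathbb E[y]$, so $f^*(1)=0$. If $\{f^*\le1\}$ were bounded in $L^{p'}$, convexity would give $f^*(\xi)\ge\varepsilon\|\xi-1\|_{p'}-1$ for some $\varepsilon>0$ and all $\xi$. Then $f(y)\le\mathbb E[y]+1$ for $\|y\|_p\le\varepsilon$, a contradiction.

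Hence there are densities $\xi_n$ with $f^*(\xi_n)\le1$ and $\|\xi_n\|_{p'}\ge4^n$. The density $\eta=\sum_{n\ge1}2^{-n}\xi_n$ does not belong to $L^{p'}$, and $\mathbb E[\eta y]\le f(y)+1$ for bounded $y$.

Let $q=-\eta/(1+\eta)$. Then $q$ is bounded, $\mathbb E[q]<0$, and (5.1) holds. Define $G$ by (5.2) with $\gamma=+\infty$. By Lemma 5.1, $(F,G)$ is a law-invariant pair. For $y\in G(x)$ and every $\pi$,
$$f(y)\ge f(\mathbb E[y|\pi])\ge\mathbb E\big[\mathbb E[\eta|\pi]\,y\big]-1\ge\mathbb E\big[\mathbb E[q|\pi]\,x\big]-1.$$
Refining $\pi$ gives $\varphi^*_{F\circ G,1}(q)\le1$, whereas $\Delta_1(q)=+\infty$ by Lemma 5.2. ∎

## 6 Conclusion

On Lebesgue spaces over an atomless probability space, Assumption 3.1 alone permits an arbitrary gap between a composition and its dual expression. Law invariance of both functions restores the dual representation for every exponent, and it restores the conjugate formula for $p=\infty$. For $p<\infty$, it guarantees the conjugate formula exactly at the simple and the mean-zero dual variables. Thus, for law-invariant pairs of set-valued risk measures on $L^p$, the expression $\Delta_{z^*}$ is a valid penalty function, although it need not be the minimal one.
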